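# Covertness Hides the Semantics: Anonymity and Secret Keys in Covert Joint Source-Channel Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A covert code can leak much mutual information to the warden, so covertness and secrecy are treated as separate requirements. We show that covertness nevertheless hides the semantics of the source. Let the warden's channel be Gaussian, or discrete memoryless with a non-redundant off-symbol, and let $\delta$ bound the warden's divergence. For every source and every code without feedback, the warden's observation can be simulated within total variation $O(\sqrt{m\delta})$ from an unordered list holding the true source and $m-1$ independent decoys. The order $1/\delta$ of the list size is optimal. Hence the warden's advantage on any task of Vapnik–Chervonenkis dimension $v$ is $O((v\delta)^{1/4})$, which is tight on the Gaussian channel. We then consider discrete memoryless sources and channels, encoders with private randomness, and source lengths $k$ with $\log n\ll k\ll\sqrt{n\delta}$ at blocklength $n$. A single-letter coefficient decides whether a nontrivial distortion needs no key, an unbounded but sublinear key, or a key of length linear in $k$.

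**Index Terms.** Semantic communication, covert communication, joint source-channel coding, secrecy, secret key.

## I. Introduction

Covert communication requires that a warden be unable to tell whether a transmission takes place. Suppose the Kullback–Leibler divergence between its observations with and without transmission is at most $\delta$. Then on the order of $\sqrt{n\delta}$ bits can be sent in $n$ uses of an additive white Gaussian noise (AWGN) channel or of a typical discrete memoryless channel (DMC) [2]–[4]. Bounhar, Sarkiss and Wigger [1] extended this square-root law to semantic communication, that is, lossy joint source-channel coding, with an ample secret key. They present covertness as a stronger demand than hiding the content of the source, and they ask how much key it requires.

By the usual measure of secrecy, covertness is not the stronger demand. If $Q_x$ is the warden's output law under input $x$, every keyless deterministic covert code satisfies

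$$\mathbb I(U^k;Z^n)\ \ge\ \sum_{j=1}^n\mathbb E\,\mathbb D(Q_{X_j}\|Q_0)-\delta. \tag{1}$$

The leakage is thus proportional to the transmitted weight or energy. Accordingly, earlier work imposes secrecy as an additional constraint [3], [6], [7], which in [3] costs additional key.

The key question meets a related obstacle. Known results on key length [3], [5], [8] concern messages that are decoded reliably. For a lossy reconstruction, mutual information is too coarse: a receiver may have much of it and still be unable to estimate any source symbol.

We show that the view taken in [1] is correct once secrecy is measured by what can be inferred about the source. The main step is to prove that the posterior computed from a covert observation is almost the posterior that would have been computed from the noise alone.

The resulting guarantee contains the requirement of entropic security [9], [10], that no function of the source can be guessed, for the given source law. It also implies distortion-based secrecy [11]. Those works construct secure ciphers, whereas our statement concerns every covert code. In statistics, Banks et al. [12] showed that bounded divergence in an additive Gaussian model prevents mean-square estimation of the signal itself. Mossel, Sly and Sohn [13] relate detection and recovery in planted factor graphs. Here the codeword law is arbitrary, and so is the feature to be estimated. Hiding a codeword among independent copies recalls symmetrization for arbitrarily varying channels [14]. Other borrowed tools are credited where they are used.

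Our contributions are as follows.

- For AWGN channels and DMCs with a non-redundant off-symbol, every covert code hides its source among $o(1/\delta)$ independent decoys. This order is optimal.
- On these channels, a task with 0–1 loss is hidden by all covert codes if, and only if, its Vapnik–Chervonenkis (VC) dimension is finite. On the AWGN channel we find the exact order of the worst-case advantage.
- For DMCs and encoders with private randomness, we determine exactly when keyless covert semantic communication is possible, including the case of equal channels. For $\log n\ll k\ll\sqrt{n\delta}$, we also determine when the key length must be linear in $k$.

## II. Information-Theoretic Approach

### A. Notation

Logarithms are natural, and bold letters denote whole sequences. We write $\mathbb D$ for the Kullback–Leibler divergence, $\chi^2$ for the chi-squared divergence, $\mathbb V\in[0,1]$ for total variation, and $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance. We use data processing and the standard inequalities

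$$\mathbb V\le h,\qquad h^2\le\min\{2\mathbb V,\mathbb D\},\qquad 2\mathbb V^2\le\mathbb D\le\chi^2,\qquad h^2(P^{\otimes m},Q^{\otimes m})\le m\,h^2(P,Q). \tag{2}$$

The positive constants $c,C$ may change from line to line. They depend only on the channels and, in Section III and Appendix B, on the source and reconstruction alphabets.

### B. Problem statement

The source $\mathbf U$ takes values in a standard Borel space. It may be an i.i.d. sequence, an image or a message. The transmitter shares with the receiver a key $S$, uniform on a finite set $\mathcal S$ and independent of $\mathbf U$.

When silent, the transmitter sends $0^n$. When active, it sends a codeword $\mathbf X=X^n$ computed from $(\mathbf U,S)$ and possibly from private randomness. There is no feedback. The warden observes only $\mathbf Z=Z^n$, the output of a memoryless channel with laws $Q_x$. We consider two classes of channels.

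**(G)** The AWGN channel $Q_x=\mathcal N(x,1)$, $x\in\mathbb R$.

**(D)** A DMC with at least one nonzero input and a non-redundant off-symbol [4]. Writing $Q_p=\sum_xp(x)Q_x$, this means

$$\beta\triangleq\min_{p:\,p(0)=0}\mathbb V(Q_p,Q_0)>0. \tag{3}$$

Inputs with $Q_x\not\ll Q_0$ cannot be used at finite divergence, so we assume $q_{\min}\triangleq\min_zQ_0(z)>0$. For the binary inputs of [1], condition (3) just says $Q_1\ne Q_0$. With $|p|\triangleq1-p(0)$, Pinsker's inequality gives

$$\mathbb D(Q_p\|Q_0)\ge2\beta^2|p|^2. \tag{4}$$

Let $\widehat Q^n$ be the law of $\mathbf Z$ when the transmitter is active. The code is *$\delta$-covert* if

$$\mathbb D(\widehat Q^n\|Q_0^{\otimes n})\le\delta. \tag{5}$$

The next two definitions concern a warden who knows the code and knows that the transmitter is active.

**Definition 1.** Let $\mathbf U_1,\dots,\mathbf U_m$ be independent copies of $\mathbf U$. A code is *$(m,\epsilon)$-anonymous* if there is a randomized map, invariant under permutations of its $m$ arguments, whose output $\widetilde{\mathbf Z}$ on $(\mathbf U_1,\dots,\mathbf U_m)$ satisfies $\mathbb V(P_{\mathbf U_1\widetilde{\mathbf Z}},P_{\mathbf U\mathbf Z})\le\epsilon$.

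Up to $\epsilon$, the warden then knows no more than someone who is handed the true source shuffled among $m-1$ decoys. We call the map a *simulator*.

**Definition 2.** A *task* consists of a countable answer set $\mathcal A$ and a measurable loss $\ell(\mathbf u,a)\in[0,1]$. Its *dimension* is the least integer $v\ge1$ such that, for every $t$, the family of sets $\{\mathbf u:\ell(\mathbf u,a)>t\}$, $a\in\mathcal A$, has VC dimension at most $v$. The warden's *advantage* is

$$\mathrm{Adv}\triangleq\sup_g\ \mathbb E\big[\ell(\mathbf U',g(\mathbf Z))-\ell(\mathbf U,g(\mathbf Z))\big], \tag{6}$$

where $g$ ranges over decision rules and $\mathbf U'$ is a copy of $\mathbf U$ independent of $\mathbf Z$.

No rule improves on the best blind answer by more than $\mathrm{Adv}$. Guessing a class label $f(\mathbf U)$ has dimension 1, whatever the function $f$ and the number of classes. Producing a list of $v$ labels has dimension at most $v$. A task with $2^b$ answers has dimension at most $b$.

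### C. Information-Theoretic Results

The first theorem says that covertness forces anonymity (Result 1), and that $1/\delta$ is the right order for the number of decoys (Result 2). Put $c_0=267$ for (G) and $c_0=200+18/\beta^2$ for (D).

**Theorem 1.** *For a channel (G) or (D), the following holds.*

1. *For every source, blocklength, key size and $m\ge1$, every $\delta$-covert code is $(m,\,2\sqrt{c_0m\delta})$-anonymous.*
2. *For every $\delta\in(0,1]$, there are a source and a $\delta$-covert code that is not $(m,c)$-anonymous for any $m\ge C/\delta$.*

The second theorem identifies the tasks that are hidden.

**Theorem 2.** *For a channel (G) or (D), the following holds.*

1. *Every $\delta$-covert code and every task of dimension $v$ satisfy $\mathrm{Adv}\le C(v\delta)^{1/4}$.*
2. *On (D), every $\delta$-covert code and every task with finitely many answers satisfy $\mathrm{Adv}\le2\sqrt{c_0\delta\log|\mathcal A|}$.*
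3. *Suppose the loss is $\{0,1\}$-valued and its sets shatter $v\ge2$ points. For every $\delta>0$ and $n\ge v$, there are a source law and a keyless $\delta$-covert code with*
$$\mathrm{Adv}\ge c\min\{1,(v\delta)^{1/4}\}\ \text{ on (G)},\qquad \mathrm{Adv}\ge c\min\{1,(v\delta)^{1/2}\}\ \text{ on (D)}.$$

*Proof of Theorems 1 and 2.* Result 1 of Theorem 1 and Result 2 of Theorem 2 are proved in Appendix A. We derive the other results here.

*Theorem 2, Result 1.* We first show that every $(m,\epsilon)$-anonymous code satisfies

$$\mathrm{Adv}\le2\epsilon+C\sqrt{v/m}. \tag{7}$$

Since $\ell=\int_0^1\mathbb 1\{\ell>t\}\,dt$, we may take $\ell$ to be $\{0,1\}$-valued. Replacing $(\mathbf U,\mathbf Z)$ by $(\mathbf U_1,\widetilde{\mathbf Z})$ changes each of the two terms in (6) by at most $\epsilon$. By symmetry, all pairs $(\mathbf U_i,\widetilde{\mathbf Z})$ have the same law. Therefore

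$$\mathrm{Adv}\le2\epsilon+\mathbb E\sup_{a}\Big[\mathbb E\,\ell(\mathbf U,a)-\frac1m\sum_{i=1}^m\ell(\mathbf U_i,a)\Big].$$

For a class of $\{0,1\}$-valued functions of VC dimension at most $v$, the expected largest deviation between empirical and true means is at most an absolute constant times $\sqrt{v/m}$ [20, Thm. 8.3.23]. This proves (7). Now take $\epsilon=2\sqrt{c_0m\delta}$ and $m=\lceil\sqrt{v/\delta}\,\rceil$. The result follows for $v\delta\le1$, and it is trivial otherwise.

*Theorem 2, Result 3.* The source will be uniform on shattered points. The warden can then choose any subset of these points as the set on which its loss is zero.

On (D), label the points $1,\dots,v$ and fix a nonzero input, called 1. With probability $\theta$, send 1 at position $\mathbf U$, and send 0 in all other cases and positions. Then

$$\chi^2(\widehat Q^n\|Q_0^{\otimes n})=\theta^2\chi^2(Q_1\|Q_0)/v,$$

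so $\theta=\min\{1,\sqrt{v\delta/\chi^2(Q_1\|Q_0)}\}$ is allowed. Choose a set $\mathcal B$ with $Q_1(\mathcal B)-Q_0(\mathcal B)\ge\beta$. The subset $\{j\le v:Z_j\in\mathcal B\}$ gives advantage at least $\theta\beta(1-1/v)$.

On (G), let $r=\lfloor v/2\rfloor$ and label $2r$ points by pairs $(j,\pm)$, $j\le r$. Send $\pm\theta$ at position $j$ and 0 elsewhere. For $\theta\le1$,

$$\chi^2(\widehat Q^n\|Q_0^{\otimes n})=(\cosh\theta^2-1)/r\le\theta^4/r,$$

so $\theta=\min\{1,(r\delta)^{1/4}\}$ is allowed. The subset $\{(j,\operatorname{sign}Z_j):j\le r\}$ gives advantage $\Pr[0\le\mathcal N(0,1)\le\theta]\ge\theta/3$.

*Theorem 1, Result 2.* Use the preceding codes with $v=\lceil1/\delta\rceil+1$, and the task whose answers are all subsets of $v$ points. The advantage is at least a positive constant. By (7), so is $\epsilon$ once $m\ge C/\delta$. ∎

**Remark 1.** By Results 1 and 3 of Theorem 2, the worst-case advantage on a task with 0–1 loss vanishes as $\delta\to0$ if, and only if, its VC dimension is finite. Result 2 has the optimal order, since the construction needs only $2^v$ answers.

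**Remark 2.** Let $g(\mathbf Z)$ be any $b$-bit summary of the observation. Taking for $\ell$ the indicator of a set that attains the total variation gives

$$\mathbb V(P_{\mathbf U,g(\mathbf Z)},P_{\mathbf U}\times P_{g(\mathbf Z)})\le C(b\delta)^{1/4}.$$

Every summary of $o(1/\delta)$ bits is thus nearly independent of the entire source, however large the leakage (1) is.

**Remark 3.** Non-redundancy cannot be dropped. Suppose $Q_p=Q_0$ for a law $p$ that uses an input with $Q_x\ne Q_0$. Sending $X=U\sim p$ gives $\delta=0$, although $Z$ depends on $U$.

## III. Covert Semantic Communication with a Limited Key

We now apply these results to the legitimate receiver. The warden's channel is of class (D). The receiver knows $S$, knows that the transmitter is active, and observes $\mathbf Y=Y^n$ through a DMC with laws $P_x$. We assume that these laws are not all equal and, as in [3], that $P_x\ll P_0$. We may then take $p_{\min}\triangleq\min_yP_0(y)>0$. Define

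$$\eta\triangleq\sup_{p:\,|p|>0}\frac{\mathbb D(P_p\|P_0)}{\mathbb D(Q_p\|Q_0)}. \tag{8}$$

The source $\mathbf U=U^k$ is i.i.d. on a finite alphabet $\mathcal U$. The reconstruction alphabet $\widehat{\mathcal U}$ is finite, and the per-letter distortion $d\in[0,1]$ satisfies $\min_{\hat u}d(u,\hat u)=0$ for each $u$. Let $R(D)$ be the rate-distortion function and $D_{\rm trivial}=\min_{\hat u}\mathbb E\,d(U,\hat u)$.

Fix sequences $\delta_n\to0$ and $k=k_n$ with

$$k/\log n\to\infty,\qquad k/\sqrt{n\delta_n}\to0. \tag{9}$$

In this regime every positive distortion is attainable with an ample key [1], so the key is the only obstacle. A sequence of $\delta_n$-covert codes *attains* $D$ if the limit superior of its expected per-letter distortion is at most $D$. Let $\kappa(D)$ be the infimum of $\limsup k^{-1}\log|\mathcal S|$ over such sequences.

**Theorem 3.** *Under the assumptions of this section, with private randomness allowed at the encoder, the following holds for every $D\in(0,D_{\rm trivial})$.*

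1. *If $\eta>1$, then $D$ is attained without a key.*
2. *If $\eta=1$, then $\kappa(D)=0$, but attaining $D$ requires $\liminf|\mathcal S|\delta_n>0$.*
3. *If $\eta<1$, then*
$$\max\Big\{c\,(D_{\rm trivial}-D)^4,\ \frac{R(D)}\eta-\mathbb H(U)\Big\}\le\kappa(D)\le\Big(\frac1\eta-1\Big)R(D). \tag{10}$$

*Moreover, for all $n$, $k$ and $\delta$, without assuming (9), a $\delta$-covert code with expected distortion $D'$ satisfies*

$$D_{\rm trivial}-D'\le C\sqrt{|\mathcal S|\,\delta}\qquad\text{if }\eta\le1, \tag{11}$$

$$D_{\rm trivial}-D'\le C\Big(\frac{\log|\mathcal S|+\delta}{k}\Big)^{1/4}\qquad\text{if }\eta<1. \tag{12}$$

The second lower bound in (10) is what the usual entropy argument gives. It is tight as $D\to0$ for Hamming distortion, but it is vacuous whenever $R(D)\le\eta\,\mathbb H(U)$. The first lower bound is positive at every nontrivial distortion.

Equal channels have $\eta=1$. It is noted in [4] that reliable covert communication then needs a key. By (11), even one bit cannot be conveyed without a key at a nonvanishing advantage over guessing.

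For binary inputs, $\eta>1$ is strictly weaker than the keyless condition $\mathbb D(P_1\|P_0)>\mathbb D(Q_1\|Q_0)$ of [3]. For example, let $P_0,P_1,Q_0,Q_1$ be Bernoulli with parameters $0.01,\,0.2,\,0.5,\,1$. The two divergences are about $0.43$ and $0.69$, but letting $|p|\to0$ in (8) gives $\eta>3.6$.

*Proof.* The converses are proved in Appendix B. For achievability we combine channel prefixing [18], pulse-position codewords [19] and resolvability [3].

Fix $p$ with $D_Y\triangleq\mathbb D(P_p\|P_0)>0$ and put $D_Z\triangleq\mathbb D(Q_p\|Q_0)$. Fix also $R>R(D)$ and $0<\xi<D_Y/2$. Take a source code attaining $D$ with $J=\lceil e^{kR}\rceil$ indices. Split each index of probability $t$ into $\lceil Jt\rceil$ labels, one of which the encoder picks uniformly. There are at most $2J$ labels, each of probability at most $1/J$. Set

$$w=\Big\lceil\frac{\log 2J}{D_Y-2\xi}\Big\rceil,\qquad b=\lfloor n/w\rfloor,\qquad|\mathcal S|=\big\lceil e^{w(D_Z+3\xi)}/J\big\rceil. \tag{13}$$

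Reserve $w$ disjoint blocks of $b$ positions. Independently for each label and key, draw a pattern $T$ consisting of one uniform position per block. The encoder sends i.i.d. symbols of law $p$ on its pattern and 0 elsewhere.

*Reliability.* The receiver looks, under its key, for the unique label whose pattern satisfies

$$\prod_{j\in T}\frac{P_p(Y_j)}{P_0(Y_j)}\ge e^{w(D_Y-\xi)}.$$

The true pattern passes with probability tending to one. For an independent pattern, the product has mean $(1+\chi^2(P_p\|P_0)/b)^w\to1$. By Markov's inequality, the union bound and (13), the error probability vanishes.

*Covertness.* Let $\Lambda_T(\mathbf z)=\prod_{j\in T}Q_p(z_j)/Q_0(z_j)$, and let $\bar\Lambda$ be its average over all $b^w$ patterns. Let $T$ now be the transmitted pattern. Jensen's inequality, applied to the other patterns, gives

$$\mathbb E\,\mathbb D(\widehat Q^n\|Q_0^{\otimes n})\le\mathbb E\log\bar\Lambda(\mathbf Z)+\mathbb E\log\Big(1+\frac{\Lambda_T(\mathbf Z)}{J|\mathcal S|\,\bar\Lambda(\mathbf Z)}\Big). \tag{14}$$

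Averaged over codebooks, $\mathbf Z$ has law $\bar\Lambda\,Q_0^{\otimes n}$. The first term is therefore at most

$$\log\mathbb E\bar\Lambda(\mathbf Z)=w\log\big(1+\chi^2(Q_p\|Q_0)/b\big)=O(k^2/n)=o(\delta_n).$$

Except with probability $e^{-\Omega(k)}$, we have $\Lambda_T(\mathbf Z)\le e^{w(D_Z+\xi)}$ by Hoeffding's inequality, and $\bar\Lambda(\mathbf Z)\ge e^{-w\xi}$ because $\Pr[\bar\Lambda(\mathbf Z)<t]\le t$. Also, $\Lambda_T/\bar\Lambda\le b^w$ always. The second term of (14) is thus at most $e^{-w\xi}+e^{-\Omega(k)}\log(1+b^w)$. By (9), this is $o(1/n)$ and hence $o(\delta_n)$.

By Markov's inequality, some sequence of codebooks is both reliable and $\delta_n$-covert. If $\eta>1$, choose $p$ and $\xi$ with $D_Z+3\xi<D_Y-2\xi$. Then $|\mathcal S|=1$ for large $n$. If $\eta\le1$, let $\xi\to0$, $R\to R(D)$ and $D_Y/D_Z\to\eta$ to obtain $\kappa(D)\le(1/\eta-1)R(D)$. ∎

## IV. Summary and Discussion

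On AWGN channels and on DMCs with a non-redundant off-symbol, a $\delta$-covert code hides its source among on the order of $1/\delta$ decoys. It therefore hides every task of dimension $o(1/\delta)$. This applies to learned encoders as well, provided that they satisfy (5), which a power constraint alone does not ensure. Applied to the legitimate receiver, the same principle determines when a key is needed.

The guarantee concerns the source law under which the code is covert, and a warden without side information. It is weaker than cryptographic semantic security, which covers all source laws. We have not optimized the constants. The exact value of $\kappa(D)$ for $\eta<1$ remains open. So does the exact order of the advantage on DMCs for general tasks of dimension $v$, which for $v\delta\le1$ lies between $(v\delta)^{1/2}$ and $(v\delta)^{1/4}$.

## Appendix A: Proof That Covertness Implies Anonymity

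Let $\pi$ be the law of $\mathbf X$ and let $\mu=Q_0^{\otimes n}$. Let $L_{\mathbf x}$ be the density, with respect to $\mu$, of the output under input $\mathbf x$. Put $L=\int L_{\mathbf x}\,\pi(d\mathbf x)$, so that $\widehat Q^n=L\mu$. The posterior of the codeword is

$$\pi_{\mathbf z}(d\mathbf x)=\frac{L_{\mathbf x}(\mathbf z)}{L(\mathbf z)}\,\pi(d\mathbf x),$$

with $\pi_{\mathbf z}=\pi$ if $L(\mathbf z)=0$.

We realize the channel using noise $\mathbf N\sim\mu$ independent of $(\mathbf U,\mathbf X)$. On (G), put $\mathbf Z=\mathbf N+\mathbf X$. On (D), put $Z_j=N_j$ if $X_j=0$, and otherwise draw $Z_j$ afresh from $Q_{X_j}$.

**Lemma 1.** *Every $\delta$-covert code satisfies $\mathbb E\,h^2(\pi_{\mathbf N},\pi_{\mathbf Z})\le c_0\delta$. On (D), it even satisfies $2\,\mathbb E\,\mathbb V(\pi_{\mathbf N},\pi_{\mathbf Z})\le c_0\delta$.*

*Proof.* Let $\psi(\mathbf z)$ be $\log L(\mathbf z)$ clipped to $[-1,1]$. Then $|\psi|\le3|\sqrt L-1|$, so $\mathbb E_\mu\psi^2\le9h^2(\widehat Q^n,\mu)\le9\delta$.

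Let $\nu$ be any law with $h^2(\nu,\mu)\le\delta$. Since $|\psi|\le1$, the triangle inequality gives $\|\psi\sqrt\nu\|_2\le\|\psi\sqrt\mu\|_2+\sqrt\delta\le4\sqrt\delta$. Writing $\nu-\mu=(\sqrt\nu-\sqrt\mu)(\sqrt\nu+\sqrt\mu)$ and applying Cauchy–Schwarz, we obtain

$$\mathbb E_\mu\psi^2\le9\delta,\qquad\mathbb E_\nu\psi^2\le16\delta,\qquad|\mathbb E_\nu\psi-\mathbb E_\mu\psi|\le7\delta. \tag{15}$$

We will bound the distance between the posteriors by a *signed* combination of values of $\psi$. By (15), its mean is of order $\delta$, although $\psi$ itself may be of order $\sqrt\delta$.

*Channel (G).* Here $L_{\mathbf x}(\mathbf z)=\exp(\langle\mathbf x,\mathbf z\rangle-\|\mathbf x\|^2/2)$, so $L$ is finite and positive. Moreover $\sqrt{L_{\mathbf x}(\mathbf N)L_{\mathbf x}(\mathbf N+\mathbf X)}=L_{\mathbf x}(\mathbf N+\mathbf X/2)$. Integrating over $\mathbf x\sim\pi$ gives

$$\tfrac12h^2(\pi_{\mathbf N},\pi_{\mathbf Z})=1-\frac{L(\mathbf N+\mathbf X/2)}{\sqrt{L(\mathbf N)L(\mathbf N+\mathbf X)}}.$$

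With $\psi_t=\psi(\mathbf N+t\mathbf X)$, it follows that

$$\tfrac12h^2(\pi_{\mathbf N},\pi_{\mathbf Z})\le\frac{\psi_0+\psi_1}2-\psi_{1/2}+3\big(\psi_0^2+\psi_{1/2}^2+\psi_1^2\big). \tag{16}$$

Indeed, if all three values satisfy $|\psi_t|<1$, use $1-r\le-\log r$. Otherwise the right side is at least $-2+3=1$.

The randomized map $\mathbf z\mapsto\mathbf z/2+(\sqrt3/2)\mathbf N'$, with fresh noise $\mathbf N'\sim\mu$, preserves $\mu$. It sends $\widehat Q^n$ to the law of $\mathbf N+\mathbf X/2$. By data processing, (15) applies to this law as well as to $\widehat Q^n$. The mean of (16) is thus at most $(3.5+7+123)\delta=267\delta/2$.

*Channel (D).* Say that two codewords *meet* if both are nonzero at some position. By (4) and the superadditivity of divergence from a product law,

$$\sum_j\Pr[X_j\ne0]^2\le\frac{\delta}{2\beta^2}. \tag{17}$$

The left side bounds the probability that two independent codewords meet. This is the only use of (3).

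Let $\mathcal E$ be the set of codewords that meet $\mathbf X$. Put $\tau_0=\pi_{\mathbf N}(\mathcal E)$, $\tau_1=\pi_{\mathbf Z}(\mathcal E)$, $\psi_0=\psi(\mathbf N)$ and $\psi_1=\psi(\mathbf Z)$.

Suppose first that $|\psi_0|,|\psi_1|<1$. For $\mathbf x\notin\mathcal E$ we have $L_{\mathbf x}(\mathbf Z)=L_{\mathbf x}(\mathbf N)$. Outside $\mathcal E$, therefore, $\pi_{\mathbf Z}=r\pi_{\mathbf N}$ with $r=e^{\psi_0-\psi_1}\le8$. This yields

$$\mathbb V(\pi_{\mathbf N},\pi_{\mathbf Z})\le\max\{\tau_0,\tau_1\}\le\tau_0+\tau_1,\qquad\tau_1=1-r+r\tau_0\le\psi_1-\psi_0+8\tau_0.$$

Treating the clipped case as in (16), we conclude that always

$$\mathbb V(\pi_{\mathbf N},\pi_{\mathbf Z})\le9\tau_0+\psi_1-\psi_0+3(\psi_0^2+\psi_1^2). \tag{18}$$

Let $f(\mathbf z)\in[0,1]$ be the probability that independent draws from $\pi$ and $\pi_{\mathbf z}$ meet. Then $\mathbb E\tau_0=\mathbb E_\mu f$. Since $\pi_{\mathbf z}$ averages to $\pi$ under $\widehat Q^n$, inequality (17) gives $\mathbb E_{\widehat Q^n}f\le\delta/(2\beta^2)$. The triangle inequality gives $(\mathbb E_\mu f)^{1/2}\le(\mathbb E_{\widehat Q^n}f)^{1/2}+\sqrt\delta$. Hence $\mathbb E\tau_0\le(2+\beta^{-2})\delta$.

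By (15), the mean of (18) is at most $(18+9\beta^{-2}+7+75)\delta=c_0\delta/2$. Finally, $h^2\le2\mathbb V$. ∎

*Proof of Theorem 1, Result 1.* Put $\epsilon=\sqrt{c_0m\delta}$. Given $\mathbf Z$, let $\mathbf W_1,\dots,\mathbf W_m$ be independent draws from the posterior of the source. Each is obtained by drawing a codeword from $\pi_{\mathbf Z}$ and applying $P_{\mathbf U|\mathbf X}$.

For each $i$, the tuple $(\mathbf W_i,\mathbf W_1,\dots,\mathbf W_{i-1})$ has the law of $(\mathbf U,\mathbf W_1,\dots,\mathbf W_{i-1})$. In the latter tuple, generate the draws from $\pi_{\mathbf N}$ instead of $\pi_{\mathbf Z}$. By (2) and Lemma 1, the law changes in total variation by at most $\sqrt m\,\mathbb E\,h(\pi_{\mathbf N},\pi_{\mathbf Z})\le\epsilon$. The draws are now independent of $\mathbf U$. A law within $\epsilon$ of a product law is within $2\epsilon$ of the product of its own marginals, so

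$$\mathbb E\,\mathbb V\big(P_{\mathbf W_i|\mathbf W_1,\dots,\mathbf W_{i-1}},P_{\mathbf U}\big)\le2\epsilon. \tag{19}$$

We now use Marton's sequential coupling [15]. Given all earlier pairs, draw $(\mathbf W_i,\mathbf U_i)$ from a maximal coupling of the two laws in (19). Then $\mathbf U_1,\dots,\mathbf U_m$ are independent copies of $\mathbf U$, and $\Pr[\mathbf U_i\ne\mathbf W_i]\le2\epsilon$. Finally draw $\mathbf Z$ from its conditional law given $\mathbf W_1,\dots,\mathbf W_m$. Each pair $(\mathbf W_i,\mathbf Z)$ has law $P_{\mathbf U\mathbf Z}$, so the law of each $(\mathbf U_i,\mathbf Z)$ is within $2\epsilon$ of it.

The simulator permutes its arguments uniformly at random and applies the conditional law $P_{\mathbf Z|\mathbf U_1,\dots,\mathbf U_m}$ just constructed. The joint law of its first argument and its output is the average over $i$ of the laws of $(\mathbf U_i,\mathbf Z)$. This is within $2\epsilon$ of $P_{\mathbf U\mathbf Z}$. ∎

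*Proof of Theorem 2, Result 2.* Define

$$\gamma(\mathbf x,a)=\mathbb E\,\ell(\mathbf U,a)-\mathbb E[\ell(\mathbf U,a)\mid\mathbf X=\mathbf x],$$

and let $\gamma(\nu,a)$ be its average over $\mathbf x\sim\nu$. Then $|\gamma|\le1$, $\gamma(\pi,a)=0$ and $\mathrm{Adv}=\mathbb E\max_a\gamma(\pi_{\mathbf Z},a)$.

As in the exponential mechanism [16], fix $\lambda>0$ and let $G_\nu(a)\propto e^{\lambda\gamma(\nu,a)}$. The Gibbs variational formula gives

$$\max_a\gamma(\nu,a)\le\sum_aG_\nu(a)\gamma(\nu,a)+\frac{\log|\mathcal A|}\lambda.$$

Since $|\gamma(\nu,a)-\gamma(\nu',a)|\le\mathbb V(\nu,\nu')$, differentiating along the segment from $\nu$ to $\nu'$ gives $\|G_\nu-G_{\nu'}\|_1\le2\lambda\mathbb V(\nu,\nu')$.

Now $\pi_{\mathbf Z}$ is the conditional law of $\mathbf X$ given $\mathbf Z$. Also $\mathbb E\sum_aG_{\pi_{\mathbf N}}(a)\gamma(\mathbf X,a)=0$, because $\mathbf N$ is independent of $\mathbf X$. By Lemma 1,

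$$\mathrm{Adv}\le\frac{\log|\mathcal A|}\lambda+\mathbb E\sum_a\big(G_{\pi_{\mathbf Z}}(a)-G_{\pi_{\mathbf N}}(a)\big)\gamma(\mathbf X,a)\le\frac{\log|\mathcal A|}\lambda+\lambda c_0\delta.$$

Optimizing over $\lambda$ completes the proof. ∎

## Appendix B: Converse Proof for the Secret Key

For any law of $\mathbf X$, write $F_Y=\mathbb D(P_{\mathbf Y}\|P_0^{\otimes n})$ and $F_Z=\mathbb D(P_{\mathbf Z}\|Q_0^{\otimes n})$. The next lemma is a form of the telescoping argument of Csiszár and Körner [18].

**Lemma 2.** *Let $0<\theta\le1$. If $\mathbb D(P_p\|P_0)\le\theta\,\mathbb D(Q_p\|Q_0)$ for all $p$, then $F_Y\le\theta F_Z$ for every law of $\mathbf X$.*

*Proof.* Let $p_j$ be the conditional law of $X_j$ given $(Y^{j-1},Z_{j+1}^n)$. Replace $Z_j$ by $Y_j$ one position at a time and use the chain rule. This gives

$$F_Z-F_Y=\sum_j\mathbb E\big[\mathbb D(Q_{p_j}\|Q_0)-\mathbb D(P_{p_j}\|P_0)\big]\ge\Big(\frac1\theta-1\Big)\sum_j\mathbb E\,\mathbb D(P_{p_j}\|P_0).$$

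By convexity, dropping $Z_{j+1}^n$ from the conditioning can only decrease the last sum, which then equals $F_Y$. ∎

Fix a $\delta$-covert code with distortion $D'$, and put $\delta_s=\mathbb D(P_{\mathbf Z|S=s}\|Q_0^{\otimes n})$. Given $S=s$, the code is a keyless $\delta_s$-covert code for the same source, and

$$\mathbb E\,\delta_S\le\delta+\mathbb I(S;\mathbf Z). \tag{20}$$

*Proof of (11).* Let $\eta\le1$ and condition on $S=s$. By Lemma 2, $F_Y\le\delta_s$. Inequality (17) holds with $\delta_s$, by covertness at the warden. These are the only two facts about the code used in the proof of Lemma 1 for (D). That lemma, and with it Result 2 of Theorem 2, therefore apply to the *receiver's* channel. Apply the result to each loss $d(u_i,\hat u)$ and average over $i$ and $s$:

$$D_{\rm trivial}-D'\le2\sqrt{c_0\,\mathbb E[\delta_S]\log|\widehat{\mathcal U}|}. \tag{21}$$

It remains to show that $\mathbb I(S;\mathbf Z)\le C|\mathcal S|\delta$. Let $\sigma_j$ be the law of $S$ given $Z^j$, and let $p_j$ now be the law of $X_j$ given $Z^{j-1}$. By the chain rule and (4), $\sum_j\mathbb E|p_j|^2\le\delta/(2\beta^2)$. At $Z_j=z$, Bayes' rule gives

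$$\sigma_j(s)-\sigma_{j-1}(s)=\frac{\Pr[S=s,Z_j=z\mid Z^{j-1}]-\sigma_{j-1}(s)Q_{p_j}(z)}{Q_{p_j}(z)}.$$

As vectors in $s$, both terms of the numerator are within $\ell_1$-distance $|p_j|$ of $\sigma_{j-1}Q_0(z)$. If $|p_j|\le1/2$, the denominator is at least $q_{\min}/2$, and so

$$\|\sigma_j-\sigma_{j-1}\|_1\le4|p_j|/q_{\min}.$$

This bound is trivial if $|p_j|>1/2$. Since martingale increments are orthogonal,

$$\mathbb I(S;\mathbf Z)\le|\mathcal S|\,\mathbb E\|\sigma_n-\sigma_0\|_2^2=|\mathcal S|\sum_j\mathbb E\|\sigma_j-\sigma_{j-1}\|_2^2\le\frac{8|\mathcal S|\delta}{\beta^2q_{\min}^2}.$$

With (20) and (21), this proves (11), and hence the converse in Result 2 of Theorem 3.

*Proof of (12).* Let $\eta<1$ and again condition on $S=s$. Now $\delta_s$ may be large, so Lemma 1 does not suffice. Let $(\widetilde{\mathbf U},\widetilde{\mathbf X})$ be a draw from the receiver's posterior, conditionally independent of $(\mathbf U,\mathbf X)$ given $\mathbf Y$. The expected number of positions where both $\mathbf X$ and $\widetilde{\mathbf X}$ are nonzero is

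$$\omega=\sum_j\mathbb E\big[\Pr[X_j\ne0\mid\mathbf Y]^2\big].$$

*Step 1: the overlap $\omega$ is at most $C\delta_s$.* Put $\varepsilon^2=(1-\eta)\beta^2p_{\min}$. At each channel use, give the receiver an extra bit $B$, independent of $Y$ given $X$. Let it equal 1 with probability $1/2$ if $X=0$, and with probability $(1+\varepsilon)/2$ otherwise.

For one channel use with input law $p$, let $\phi=\Pr[X\ne0\mid Y]$. The divergence of a Bernoulli law with parameter $(1+t)/2$ from the uniform law lies between $t^2/2$ and $t^2$. The extra bit thus increases $\mathbb D(P_p\|P_0)$ by at most $\varepsilon^2\mathbb E\phi^2$.

We claim that $\mathbb E\phi^2\le2|p|^2/p_{\min}$. For $|p|\le1/2$, this follows from $\mathbb E\phi^2=\sum_y\Pr[X\ne0,Y=y]^2/P_p(y)$ and $P_p(y)\ge p_{\min}/2$. For $|p|>1/2$, it follows from $\mathbb E\phi^2\le|p|$.

By (4), the increase is at most $(1-\eta)\mathbb D(Q_p\|Q_0)$. The improved channel therefore satisfies Lemma 2 with $\theta=1$. The chain rule and superadditivity now give

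$$\delta_s\ge F_Y+\mathbb E\,\mathbb D\big(P_{B^n|\mathbf Y}\,\|\,\mathrm{Unif}\{0,1\}^n\big)\ge\varepsilon^2\omega/2. \tag{22}$$

*Step 2: the overlap bounds the dependence.* This is an entropy version of the planting argument in [17]. Define $\pi$, $L_{\mathbf x}$ and $L$ as in Appendix A, but for the receiver's channel. Then

$$K(\mathbf x,\tilde{\mathbf x})\triangleq\sum_{\mathbf y}P_0^{\otimes n}(\mathbf y)L_{\mathbf x}(\mathbf y)L_{\tilde{\mathbf x}}(\mathbf y)=\prod_j\sum_y\frac{P_{x_j}(y)P_{\tilde x_j}(y)}{P_0(y)}.$$

A factor equals 1 unless both inputs are nonzero, and it is always at most $1/p_{\min}$. The joint law of $(\mathbf X,\widetilde{\mathbf X},\mathbf Y)$ is

$$\pi(\mathbf x)\pi(\tilde{\mathbf x})\,P_0^{\otimes n}(\mathbf y)\,L_{\mathbf x}(\mathbf y)L_{\tilde{\mathbf x}}(\mathbf y)/L(\mathbf y).$$

The log-sum inequality over $\mathbf y$ gives

$$\mathbb I(\mathbf X;\widetilde{\mathbf X})-\mathbb E\log K(\mathbf X,\widetilde{\mathbf X})\le-\mathbb E\log L(\mathbf Y)=-F_Y\le0.$$

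By independence of the source symbols, data processing and (22),

$$\sum_{i=1}^k\mathbb I(U_i;\widetilde U_i)\le\mathbb I(\mathbf X;\widetilde{\mathbf X})\le\omega\log\frac1{p_{\min}}\le C\delta_s. \tag{23}$$

*Step 3: the dependence bounds the gain in distortion.* Let $r_i$ be the law of $U_i$ given $\mathbf Y$. Pinsker's inequality, applied to the event $\{U_i=\widetilde U_i\}$, gives

$$\mathbb E\|r_i-P_U\|_2^2=\Pr[U_i=\widetilde U_i]-\sum_uP_U(u)^2\le\sqrt{\mathbb I(U_i;\widetilde U_i)/2}.$$

Every reconstruction $\widehat U_i$ therefore satisfies

$$D_{\rm trivial}-\mathbb E\,d(U_i,\widehat U_i)\le\mathbb E\,\mathbb V(r_i,P_U)\le\sqrt{|\mathcal U|}\ \mathbb I(U_i;\widetilde U_i)^{1/4}.$$

Average over $i$ and $s$ using Jensen's inequality. Then (23), (20) and $\mathbb I(S;\mathbf Z)\le\log|\mathcal S|$ give (12), and hence the first lower bound in (10).

*The second lower bound in (10).* Apply Lemma 2 conditionally on $(\mathbf U,S)$, with $\theta=\eta$:

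$$kR(D')\le\mathbb I(\mathbf U;\mathbf Y\mid S)\le\mathbb E\,\mathbb D(P_{\mathbf Y|\mathbf US}\|P_0^{\otimes n})\le\eta\,\mathbb E\,\mathbb D(P_{\mathbf Z|\mathbf US}\|Q_0^{\otimes n})\le\eta\big(k\mathbb H(U)+\log|\mathcal S|+\delta\big).$$

Dividing by $k$ and using the continuity of $R(\cdot)$ completes the proof of Theorem 3. ∎
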